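\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{assumptionA}{Assumption A}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\Ss}{\mathcal{S}^{2}}
\newcommand{\Ef}[2]{\mathcal{E}^{f}_{#1,#2}}
\newcommand{\Val}{\mathcal{R}^{f}}
\newcommand{\Cl}[1]{\mathfrak{C}^{f}_{#1}(Y)}
\newcommand{\esssup}{\operatorname*{ess\,sup}}
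\newcommand{\essinf}{\operatorname*{ess\,inf}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}\ }

\title[A direct proof of nonlinear stopping duality]
{A Direct Proof of the Duality between Nonlinear Optimal Stopping
and Domineering Claims}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider finite-horizon optimal stopping in a Brownian--Poisson
filtration, under the evaluation $\mathcal E^f$ generated by a Lipschitz
driver that satisfies a comparison condition and need not be convex.
For left-limited, right-upper semicontinuous rewards in $\Ss$, Bouhadou,
Lamhadoul and Ouknine showed that the value at a stopping time is the
least value of a strong $\mathcal E^f$-martingale dominating the reward
from that time on. Their proof rests on the theory of reflected BSDEs
with irregular obstacles. We give a short proof that does without this
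theory and applies to every optional reward in $\Ss$. On each finite grid
of stopping times, the discrete Snell recursion with a frozen driver
defines a contraction of one fixed Hilbert space. A weak limit of these
maps is again a contraction, and its fixed point yields the optimal
claim. For left-limited, right-upper semicontinuous rewards we also
recover the identification of the value with the solution of the reflected
BSDE, and the criterion for global attainment in terms of the reflection
processes.
\end{abstract}

\maketitle

\section{Introduction}

The value of an optimal stopping problem can be bounded from two sides.
Every stopping time gives a lower bound, and every martingale lying above
the reward gives an upper bound. Under a linear expectation there is no
gap between the two \cite{DK,Rogers}. Jamshidian \cite{Jam} developed this
duality in terms of domineering claims, and Pennanen and Perkki\"o
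\cite{PP} derived it from convex analysis, without the Snell envelope.

The same question arises for the evaluation $\mathcal E^f$ generated by a
backward stochastic differential equation (BSDE). We work on $[0,T]$ in a
Brownian--Poisson filtration, with a Lipschitz driver $f$ that satisfies
the comparison condition of Section~\ref{sec:setting}. For an optional
reward $Y\in\Ss$ and a stopping time $S$, the value is
\begin{equation}\label{eq:value}
\Val(S)=\esssup_{\tau\in\T_S}\Ef{S}{\tau}(Y_\tau),
\end{equation}
where $\T_S$ is the set of stopping times with values in $[S,T]$. Let
$\Cl{S}$ be the class of strong $\mathcal E^f$-martingales on $[S,T]$ that
dominate $Y$. For left-limited, right-upper semicontinuous $Y$, Bouhadou,
Lamhadoul and Ouknine \cite[Proposition~4.7]{BLO} proved that
\begin{equation}\label{eq:intro}
\boxed{\ \Val(S)=R_S=\essinf_{D\in\Cl{S}}D_S\ }
\end{equation}
and that the infimum is attained. Here $R$ is the first component of the
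solution of the reflected BSDE with obstacle $Y$. In financial terms,
\eqref{eq:intro} is a superhedging theorem for American options. Results
of that kind in nonlinear markets are due to El Karoui and Quenez
\cite{EQ}, to Dumitrescu, Quenez and Sulem \cite{DQS}, and, for payoffs
with no path regularity, to Grigorova, Imkeller, Ouknine and Quenez
\cite[Section~11]{GIOQ}.

These proofs first solve the reflected BSDE and then run a forward
equation with its integrands. The second step is short, and the difficulty
lies in the first. For obstacles that are not right-continuous, the
reflected BSDE is solved in \cite{GIOOQ,GIOQ}; see \cite{EOO} for a recent
extension. One aggregates the linear Snell envelope into an optional
process, takes its Mertens decomposition, and proves that the increasing
parts are square-integrable and satisfy minimality conditions. One then
derives a priori estimates from the Gal'chouk--Lenglart formula and applies
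a fixed point theorem. Another possible starting point is the nonlinear
Doob--Meyer--Mertens decomposition \cite{Peng,BPT}, which is itself a
substantial theorem.

Our aim is to prove the duality with only the last of these steps, the
fixed point. Theorem~\ref{thm:main} shows that $\Val(S)=\essinf D_S$, with
attainment, for every optional $Y\in\Ss$. Its proof uses basic facts on
ordinary BSDEs, It\^o's formula for the square of a c\`adl\`ag
semimartingale, weak compactness in a Hilbert space and Banach's fixed
point theorem. It needs no aggregation, section theorem, continuous-time
supermartingale decomposition or minimality condition, and it never looks
at the paths of $Y$. The novelty is in the proof: the statement for
irregular rewards can also be derived from \cite{GIOQ}.

The idea is as follows. If stopping is allowed only on a finite grid of
stopping times, an optimal martingale is given by backward induction. One
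would like to refine the grid, but the integrands are only known to be
bounded, and weak limits do not pass through a nonconvex driver. We
therefore take the limit of the \emph{Picard maps} rather than of their
fixed points. Since $x\mapsto Y_\tau\vee x$ is $1$-Lipschitz, these maps
are contractions, uniformly in the grid. Their weak limit is then a
contraction too. At its fixed point the driver is a single given process,
so everything that remains to be passed to the limit is affine.

Several ingredients are borrowed. Weak limits of discrete Doob
decompositions go back to Rao \cite{Rao}. Freezing the driver and using an
exponentially weighted norm is the standard way to solve a BSDE \cite{EPQ},
and is also the fixed point scheme of \cite{GIOOQ}. Discretely reflected
BSDEs and their stability are familiar in numerical analysis \cite{BC,CEK},
and nonlinear stopping on grids of stopping times is studied in \cite{GQY}.
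The forward equation is the one used in \cite{DQS,GIOQ,BLO}. What we add is
the order of the two limiting operations, together with a substitute for
the minimality conditions that survives weak convergence
(Definition~\ref{def:cert}).

Section~\ref{sec:setting} fixes the notation. Section~\ref{sec:grid}
treats finite grids and constructs the fixed point.
Section~\ref{sec:duality} proves the duality. Its last subsection, on which
the duality does not depend, proves the remaining equality $R_S=\Val(S)$ in
\eqref{eq:intro} and the global attainment criterion of
\cite[Proposition~4.8]{BLO}, under the hypotheses of that paper.

\section{Probabilistic setting and \texorpdfstring{$f$}{f}-expectation}
\label{sec:setting}

The setting is that of \cite{BLO}. Let $W$ be a real Brownian motion and
$N$ an independent Poisson random measure on $[0,T]\times E$, with
compensator $dt\,\nu(de)$ for a $\sigma$-finite measure $\nu$. We write
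$\widetilde N$ for the compensated measure and $(\F_t)$ for the usual
augmentation of the filtration generated by $W$ and $N$. We use the
following spaces.
\begin{itemize}
\item $\Ss$ consists of the optional processes $X$ such that
$X^*:=\esssup_{\tau\in\T_0}|X_\tau|$ is in $L^2$.
\item $\mathbb H^2$ consists of the predictable processes in
$L^2(dt\otimes d\Pp)$. A square-integrable optional process with left
limits defines an element of $\mathbb H^2$, since it agrees
$dt\otimes d\Pp$-a.e.\ with its left-limit process.
\item $\mathbb K^2$ consists of the predictable pairs $m=(Z,k)$, with
values in $\mathbb R\times L^2_\nu$, such that
$\E\int_0^T|m_t|^2dt<\infty$, where $|m_t|^2=Z_t^2+\|k_t\|_\nu^2$.
\end{itemize}
For $m=(Z,k)\in\mathbb K^2$ we abbreviate
\[
\int m\,dM:=\int Z_t\,dW_t+\int\!\!\int_E k_t(e)\,\widetilde N(dt,de).
\]
By the martingale representation theorem, every square-integrable
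martingale starting from $0$ has this form for a unique $m\in\mathbb K^2$.

The driver $f(t,y,m)=f(\omega,t,y,z,k)$ is measurable, predictable in
$(\omega,t)$, and such that $f(\cdot,0,0)\in\mathbb H^2$. For some $K>0$ it
satisfies, $dt\otimes d\Pp$-a.e.,
\[
|f(t,y,m)-f(t,y',m')|\le K\bigl(|y-y'|+|m-m'|\bigr)
\quad\text{for all }y,y',m,m'.
\]
We also impose the comparison condition throughout.

\begin{assumptionA}
There is an $L^2_\nu$-valued measurable map
$\gamma=\gamma_t^{y,z,k_1,k_2}$, predictable in $(\omega,t)$, with
$\gamma\ge-1$ and $\|\gamma\|_\nu$ bounded, such that,
$dt\otimes d\Pp$-a.e.\ and for all $y,z,k_1,k_2$,
\[
f(t,y,z,k_1)-f(t,y,z,k_2)\ge\langle\gamma_t^{y,z,k_1,k_2},k_1-k_2\rangle_\nu .
\]
\end{assumptionA}

For stopping times $\sigma\le\tau$ and $\eta\in L^2(\F_\tau)$, the BSDE
\[
V_t=\eta+\int_t^\tau f(s,V_s,m_s)\,ds-\int_t^\tau m\,dM,
\qquad\sigma\le t\le\tau,
\]
has a unique solution in $\Ss\times\mathbb K^2$, and one sets
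$\Ef{\sigma}{\tau}(\eta)=V_\sigma$. Two standard properties will be used;
see \cite{QS}.
\begin{enumerate}[label=\textnormal{(E\arabic*)}]
\item\label{E1}
$\|\Ef{\sigma}{\tau}(\eta)-\Ef{\sigma}{\tau}(\eta')\|_{L^2}
\le C\|\eta-\eta'\|_{L^2}$, where $C$ depends only on $K$ and $T$.
\item\label{E2}
If $\eta\le\eta'$, then
$\Ef{\sigma}{\tau}(\eta)\le\Ef{\sigma}{\tau}(\eta')$.
\end{enumerate}
Assumption~A enters only through \ref{E2}. It makes the Dol\'eans-Dade
exponential in the usual linearization argument nonnegative and
square-integrable.

\section{The Snell envelope on finite grids}\label{sec:grid}

Fix $Y\in\Ss$ and $S\in\T_0$, and put $\beta=1+8K^2$. In this section all
processes live on the stochastic interval from $S$ to $T$. Let $\Hh$ be the
Hilbert space of triples
$h=(u,U,m)\in L^2(\F_S)\times\mathbb H^2\times\mathbb K^2$, with
\[
\|h\|^2=\E[u^2]+\|U\|_\beta^2+\|m\|_\beta^2,
\qquad
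\|\varphi\|_\beta^2:=\E\int_S^Te^{\beta t}|\varphi_t|^2\,dt .
\]
To a triple $h\in\Hh$ and a process $g\in\mathbb H^2$ we attach the
c\`adl\`ag process
\begin{equation}\label{eq:X}
X_t=u-\int_S^tg_s\,ds+\int_S^tm\,dM,\qquad S\le t\le T .
\end{equation}
For $\sigma\in\T_S$, we say that $(h,g)$ satisfies the \emph{gap inequality
at $\sigma$} if $X_\sigma\ge Y_\sigma$ a.s.\ and
\begin{equation}\label{eq:gap}
0\le X_t-U_t\le X_\sigma-Y_\sigma
\qquad dt\otimes d\Pp\text{-a.e.\ on }\{S<t\le\sigma\}.
\end{equation}
One may think of $U$ as the value process and of $X-U$ as the reflection
accumulated since time $S$.

\subsection{Backward induction}

A \emph{grid} is a finite set $\pi\subset\T_S$ containing $S$ and $T$.
Sorting its elements pathwise gives stopping times
$S=\tau_0\le\dots\le\tau_n=T$. Given $g\in\mathbb H^2$ and
$\xi\in L^2(\F_T)$ with $\xi\ge Y_T$, set $u_n=\xi$ and, for $i<n$,
\[
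c_i=\E\Bigl[u_{i+1}+\int_{\tau_i}^{\tau_{i+1}}g_t\,dt\Bigm|\F_{\tau_i}\Bigr],
\qquad u_i=Y_{\tau_i}\vee c_i .
\]
Martingale representation on each interval provides a unique
$m\in\mathbb K^2$ such that the processes
\[
V^i_t=c_i-\int_{\tau_i}^tg_s\,ds+\int_{\tau_i}^tm\,dM,
\qquad\tau_i\le t\le\tau_{i+1},
\]
satisfy $V^i_{\tau_{i+1}}=u_{i+1}$. Put $U_t=V^i_t$ for
$\tau_i<t\le\tau_{i+1}$, and define
\[
\Psi_\pi(\xi,g):=(u_0,U,m)\in\Hh .
\]

\begin{lemma}[Grid estimates]\label{lem:grid}
Let $h=\Psi_\pi(\xi,g)$, and let $X$ be given by \eqref{eq:X}.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item The pair $(h,g)$ satisfies the gap inequality at every $\sigma\in\pi$.
\item If $\xi=Y_T$, then $X_\rho=Y_\rho$ for some $\rho\in\T_S$.
\item For any other data $(\xi',g')$ as above,
\[
\|\Psi_\pi(\xi,g)-\Psi_\pi(\xi',g')\|^2
\le e^{\beta T}\,\E\bigl[(\xi-\xi')^2\bigr]+\frac1{8K^2}\|g-g'\|_\beta^2 .
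\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\delta_j=u_j-c_j\ge0$. Adding up the increments of the $V^j$ gives
\[
X_{\tau_i}-u_i=\sum_{j<i}\delta_j,
\qquad
X_t-U_t=\sum_{j<n}\delta_j\ind_{\{\tau_j<t\}} .
\]
If $t\le\tau_i$, the second sum is at most the first, and the first is at
most $X_{\tau_i}-Y_{\tau_i}$. Each $\sigma\in\pi$ coincides pathwise with
one of the $\tau_i$, so (a) follows.

For (b), let $I$ be the first index with $u_I=Y_{\tau_I}$. Since
$\{I=i\}\in\F_{\tau_i}$, the time $\rho=\tau_I$ is a stopping time. We have
$\delta_j=0$ for $j<I$, and hence $X_\rho=u_I=Y_\rho$.

For (c), denote differences by a bar. It\^o's formula for
$e^{\beta t}(\bar V^i_t)^2$ gives
\[
\E\bigl[e^{\beta\tau_i}\bar c_i^{\,2}\bigr]
+\E\int_{\tau_i}^{\tau_{i+1}}e^{\beta t}
\bigl(\beta\bar U_t^2+|\bar m_t|^2-2\bar U_t\bar g_t\bigr)\,dt
=\E\bigl[e^{\beta\tau_{i+1}}\bar u_{i+1}^2\bigr].
\]
The stochastic integral has mean zero because $\bar V^i\in\Ss$ and
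$\bar m\in\mathbb K^2$. Now $|\bar u_i|\le|\bar c_i|$, since
$x\mapsto Y_{\tau_i}\vee x$ is $1$-Lipschitz. We may therefore replace
$\bar c_i$ by $\bar u_i$, at the cost of an inequality, and the sum over $i$
telescopes. It remains to use
$2\bar U\bar g\le8K^2\bar U^2+\bar g^2/(8K^2)$ and $\beta-8K^2=1$.
\end{proof}

\subsection{A fixed point after the weak limit}

The following notion records all that we shall need from the limit.

\begin{definition}[Certificate]\label{def:cert}
Let $h=(u,U,m)\in\Hh$, let $g_t=f(t,U_t,m_t)$, and define $X$ by
\eqref{eq:X}. We call $h$ a \emph{certificate} if $(h,g)$ satisfies the gap
inequality at every $\sigma\in\T_S$ and
\begin{equation}\label{eq:tight}
\inf_{\sigma\in\T_S}\E[X_\sigma-Y_\sigma]=0 .
\end{equation}
\end{definition}

\begin{proposition}[Existence of a certificate]\label{prop:cert}
For every $Y\in\Ss$ and $S\in\T_0$ there exists a certificate.
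\end{proposition}

\begin{proof}
\step{Step 1: The Picard maps.}
For $h=(u,U,m)\in\Hh$ put
\[
\Phi_\pi(h)=\Psi_\pi\bigl(Y_T,f(\cdot,U,m)\bigr).
\]
Since $\|f(\cdot,U,m)-f(\cdot,U',m')\|_\beta^2\le2K^2\|h-h'\|^2$,
Lemma~\ref{lem:grid}(c) gives
\begin{equation}\label{eq:contraction}
\|\Phi_\pi(h)-\Phi_\pi(h')\|\le\tfrac12\|h-h'\| .
\end{equation}
For the data $(Y^*,0)$ the obstacle is never active, and
$u_i=c_i=\E[Y^*\mid\F_{\tau_i}]$. Thus $\Psi_\pi(Y^*,0)$ consists of the
martingale $\E[Y^*\mid\F_t]$, its value at $S$ and its integrand, and does
not depend on $\pi$. Comparing $\Phi_\pi(h)$ with this triple by
Lemma~\ref{lem:grid}(c), we get $\sup_\pi\|\Phi_\pi(h)\|<\infty$ for each
$h$.

\step{Step 2: The limit map.}
The sets $\{\pi:\sigma\in\pi\}$, $\sigma\in\T_S$, have the finite
intersection property. Fix an ultrafilter $\mathfrak U$ on the set of grids
that contains all of them. Closed balls of $\Hh$ are weakly compact, so the
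weak limit
\[
\Phi(h):=\lim_{\mathfrak U}\Phi_\pi(h)
\]
exists for every $h$. By weak lower semicontinuity of the norm, $\Phi$ also
satisfies \eqref{eq:contraction}. It therefore has a fixed point
$h=(u,U,m)$.

\step{Step 3: The fixed point is a certificate.}
From now on $g=f(\cdot,U,m)$ is fixed. The triples
$h^\pi=(u^\pi,U^\pi,m^\pi):=\Psi_\pi(Y_T,g)$ converge weakly to $h$ along
$\mathfrak U$. Let $X^\pi$ and $X$ be attached by \eqref{eq:X} to
$(h^\pi,g)$ and $(h,g)$.

Let $\sigma\in\T_S$. With $g$ fixed, \eqref{eq:X} defines an affine map
from $\Hh$ to $\Ss$, which is continuous by Doob's inequality. Hence the
triples $h'$ such that $(h',g)$ satisfies the gap inequality at $\sigma$
form a closed convex set. This set is weakly closed, and by
Lemma~\ref{lem:grid}(a) it contains $h^\pi$ whenever $\sigma\in\pi$. So it
contains $h$.

Finally, choose $\rho_\pi\in\T_S$ with $X^\pi_{\rho_\pi}=Y_{\rho_\pi}$, by
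Lemma~\ref{lem:grid}(b). The drift terms cancel in $X-X^\pi$, so optional
stopping gives
\[
\E[X_{\rho_\pi}-Y_{\rho_\pi}]=\E[X_{\rho_\pi}-X^\pi_{\rho_\pi}]=\E[u-u^\pi].
\]
The right-hand side tends to $0$ along $\mathfrak U$, which proves
\eqref{eq:tight}.
\end{proof}

\begin{remark}
At no point do we claim that $f(\cdot,U^\pi,m^\pi)$ converges to
$f(\cdot,U,m)$. This is why neither convexity of $f$ nor strong convergence
of the integrands is needed.
\end{remark}

\section{Domineering claims and the dual representation}\label{sec:duality}

\begin{definition}[Domineering claim]
For $S\in\T_0$, the class $\Cl{S}$ consists of the processes $D\in\Ss$ on
$[S,T]$ such that
\[
D_\sigma=\Ef{\sigma}{\tau}(D_\tau)\quad\text{and}\quad D_\tau\ge Y_\tau
\qquad\text{a.s., for all }\sigma\le\tau\text{ in }\T_S .
\]
The first condition says that $D$ is a \emph{strong
$\mathcal E^f$-martingale}.
\end{definition}

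If $D\in\Cl{S}$, then
$\Ef{S}{\tau}(Y_\tau)\le\Ef{S}{\tau}(D_\tau)=D_S$ for every $\tau\in\T_S$,
by \ref{E2}. Hence
\begin{equation}\label{eq:weak}
\Val(S)\le D_S\qquad\text{for every }D\in\Cl{S}.
\end{equation}

\subsection{The duality}

We show that a certificate produces a claim for which \eqref{eq:weak} is an
equality.

\begin{lemma}[Verification]\label{lem:verif}
Suppose that $f$ is nonincreasing in $y$, and let $(u,U,m)$ be a
certificate. Then the solution of the forward equation
\begin{equation}\label{eq:forward}
D_t=u-\int_S^tf(s,D_s,m_s)\,ds+\int_S^tm\,dM,\qquad S\le t\le T,
\end{equation}
belongs to $\Cl{S}$, and $D_S=u=\Val(S)$.
\end{lemma}

\begin{proof}
In terms of $\Delta=D-X$, equation \eqref{eq:forward} is the pathwise
Lipschitz differential equation
\[
\Delta'_t=f(t,U_t,m_t)-f(t,X_t+\Delta_t,m_t),\qquad\Delta_S=0 .
\]
It has a unique adapted solution, and Gronwall's lemma gives
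$\sup_t|\Delta_t|\le Ke^{KT}\int_S^T|X_t-U_t|\,dt\in L^2$. Thus $D\in\Ss$.
Since $(D,m)$ solves the BSDE between any two times of $\T_S$, the process
$D$ is a strong $\mathcal E^f$-martingale.

As $f$ is nonincreasing in $y$, we have
$\Delta'_t=a_t(\Delta_t+X_t-U_t)$ for a difference quotient $a_t\in[0,K]$.
Hence, for $\sigma\in\T_S$,
\[
\Delta_\sigma=\int_S^\sigma a_t\,e^{\int_t^\sigma a_s\,ds}\,(X_t-U_t)\,dt .
\]
By \eqref{eq:gap}, this lies between $0$ and
$(e^{KT}-1)(X_\sigma-Y_\sigma)$. Adding $X_\sigma-Y_\sigma\ge0$, we obtain
\begin{equation}\label{eq:sandwich}
0\le D_\sigma-Y_\sigma\le e^{KT}(X_\sigma-Y_\sigma).
\end{equation}
The first inequality shows that $D\in\Cl{S}$. The second, together with
\eqref{eq:tight}, gives times $\sigma_n\in\T_S$ such that
$D_{\sigma_n}-Y_{\sigma_n}\to0$ in $L^1$. These variables are dominated by
$D^*+Y^*\in L^2$, so they also tend to $0$ in $L^2$. By \ref{E1},
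\[
D_S-\Ef{S}{\sigma_n}(Y_{\sigma_n})
=\Ef{S}{\sigma_n}(D_{\sigma_n})-\Ef{S}{\sigma_n}(Y_{\sigma_n})
\longrightarrow0\quad\text{in }L^2 .
\]
Therefore $D_S\le\Val(S)$, and \eqref{eq:weak} gives equality.
\end{proof}

\begin{theorem}[Dual representation]\label{thm:main}
Let $f$ be a Lipschitz driver satisfying Assumption~A, let $Y\in\Ss$ be
optional, and let $S\in\T_0$. Then $\Cl{S}\neq\varnothing$,
\[
\boxed{\ \esssup_{\tau\in\T_S}\Ef{S}{\tau}(Y_\tau)
=\essinf_{D\in\Cl{S}}D_S\ }
\]
and the essential infimum is attained.
\end{theorem}

\begin{proof}
Make the usual change of variables
\begin{equation}\label{eq:change}
\tilde Y_t=e^{Kt}Y_t,\qquad
\tilde f(t,y,m)=e^{Kt}f(t,e^{-Kt}y,e^{-Kt}m)-Ky .
\end{equation}
The driver $\tilde f$ is Lipschitz, satisfies Assumption~A and is
nonincreasing in $y$. The product rule gives
$\mathcal E^{\tilde f}_{\sigma,\tau}(e^{K\tau}\eta)
=e^{K\sigma}\Ef{\sigma}{\tau}(\eta)$, so values and domineering claims are
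simply multiplied by $e^{Kt}$. After renaming the Lipschitz constant, we
may thus assume that $f$ is nonincreasing in $y$.
Proposition~\ref{prop:cert} and Lemma~\ref{lem:verif} then provide
$D\in\Cl{S}$ with $D_S=\Val(S)$, and \eqref{eq:weak} concludes the proof.
\end{proof}

\subsection{The reflected BSDE and global attainment}

It remains to connect Theorem~\ref{thm:main} with the process $R$ in
\eqref{eq:intro}. Here, and only here, we use the d\'ebut and optional
section theorems.

Let $Y\in\Ss$ be left-limited and right-upper semicontinuous. A solution of
the \emph{reflected BSDE} is a quadruple
$(R,m,A,B)\in\Ss\times\mathbb K^2\times\Ss\times\Ss$ such that $R\ge Y$ and
\begin{equation}\label{eq:rbsde}
R_t=Y_T+\int_t^Tf(s,R_s,m_s)\,ds-\int_t^Tm\,dM+A_T-A_t+B_{T-}-B_{t-},
\qquad 0\le t\le T.
\end{equation}
The processes $A$ and $B$ are right-continuous and nondecreasing, with
$A_0=B_{0-}=0$. Moreover $A$ is predictable, $B$ is purely discontinuous,
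and
\begin{equation}\label{eq:minimal}
\int_0^T\ind_{\{R_t>Y_t\}}\,dA^c_t=0,\qquad
(R_{t-}-Y_{t-})\Delta A_t=0,\qquad
(R_t-Y_t)\Delta B_t=0 .
\end{equation}
In \cite{BLO,GIOOQ} the last two conditions are imposed at predictable and
at arbitrary stopping times, respectively. Sequences of such times exhaust
the jumps of $A$ and $B$, so the conditions hold a.s.\ for all $t$.

The solution exists and is unique by \cite{GIOOQ}. This fact only gives a
meaning to the symbol $R$ and enters no proof below. The next statement is
part of \cite[Theorem~4.1]{GIOOQ}. We deduce it from Lemma~\ref{lem:verif},
using the $\varepsilon$-optimal times of that paper.

\begin{proposition}[Identification of the value]\label{prop:R}
Let $Y\in\Ss$ be left-limited and right-upper semicontinuous, and let
$(R,m,A,B)$ solve the reflected BSDE. Then $R_S=\Val(S)$ for every
$S\in\T_0$. Consequently \eqref{eq:intro} holds, with attainment.
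\end{proposition}

\begin{proof}
The change of variables \eqref{eq:change} multiplies $R$, $m$, $dA$ and
$dB$ by $e^{Kt}$ and preserves \eqref{eq:minimal}. By
Lemma~\ref{lem:verif}, it therefore suffices to show that $(R_S,R,m)$ is a
certificate. For this triple,
\[
X_t-R_t=A_t-A_S+B_{t-}-B_{S-}
\]
is nonnegative and nondecreasing. Since $R\ge Y$, the gap inequalities
follow.

Let $\varepsilon>0$ and $\sigma=\inf\{t\ge S:R_t\le Y_t+\varepsilon\}\le T$.
Then $R>Y$ on $[S,\sigma)$ and $R_-\ge Y_-+\varepsilon$ on $(S,\sigma]$, so
\eqref{eq:minimal} gives $X_\sigma=R_\sigma$. On the event
$\{R_\sigma>Y_\sigma+\varepsilon\}$ we have $\sigma<T$ and
$\Delta B_\sigma=0$, so $R$ is right-continuous at $\sigma$. Right-upper
semicontinuity of $Y$ then forces $R>Y+\varepsilon$ on a right
neighbourhood of $\sigma$, contrary to the definition of $\sigma$. Hence
$X_\sigma-Y_\sigma\le\varepsilon$ a.s., which proves \eqref{eq:tight}.
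\end{proof}

We finish with the criterion of \cite[Proposition~4.8]{BLO}. The
implications (i)$\Rightarrow$(ii) and (i)$\Rightarrow$(iii) below follow
the arguments given there.

\begin{proposition}[Global attainment]\label{prop:global}
Under the hypotheses of Theorem~\ref{thm:main}, the following are
equivalent:
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item some $D\in\Cl{0}$ satisfies $D_S=\Val(S)$;
\item $\Val(\sigma)=\Ef{\sigma}{\tau}(\Val(\tau))$ for all stopping times
$\sigma\le\tau\le S$.
\end{enumerate}
Under the hypotheses of Proposition~\ref{prop:R}, they are also equivalent
to
\begin{enumerate}[label=\textnormal{(\roman*)},start=3]
\item $A_S=B_{S-}=0$ a.s.
\end{enumerate}
\end{proposition}

\begin{proof}
For $\sigma\in\T_0$, let $D^\sigma\in\Cl{\sigma}$ be an optimal claim, as
given by Theorem~\ref{thm:main}.

\step{Step 1: (i)$\Rightarrow$(ii).}
For $\sigma\le S$, \eqref{eq:weak} and \ref{E2} give
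\[
\Val(\sigma)\le D_\sigma=\Ef{\sigma}{S}(\Val(S))
\le\Ef{\sigma}{S}(D^\sigma_S)=\Val(\sigma).
\]
So $\Val(\sigma)=D_\sigma$ for all $\sigma\le S$, and (ii) follows.

\step{Step 2: (ii)$\Rightarrow$(i).}
Put $D_t=\Ef{t}{T}(D^S_T)$ for $0\le t\le T$. This strong
$\mathcal E^f$-martingale agrees with $D^S$ at every time of $\T_S$, where
it therefore dominates $Y$. For $\sigma\le S$ we have
$D_\sigma=\Ef{\sigma}{S}(\Val(S))=\Val(\sigma)\ge Y_\sigma$. Applying these
facts to $\tau\vee S$ and $\tau\wedge S$, for $\tau\in\T_0$, shows that
$D\in\Cl{0}$.

\step{Step 3: (iii)$\Rightarrow$(ii) and (i)$\Rightarrow$(iii).}
Under (iii), equation \eqref{eq:rbsde} is an ordinary BSDE on $[0,S]$, and
Proposition~\ref{prop:R} gives (ii). Now assume (i), and let $(V,m')$ solve
the BSDE with terminal value $D_T$. By Step~1, Proposition~\ref{prop:R} and
the section theorem, $R$ and $V$ are indistinguishable on $[0,S]$.
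Subtracting their equations yields
\[
A_t+B_{t-}=\int_0^t\bigl(f(s,R_s,m'_s)-f(s,R_s,m_s)\bigr)\,ds
+\int_0^t(m-m')\,dM,\qquad t\le S .
\]
The last term, stopped at $S$, is thus a predictable martingale of finite
variation, and so it vanishes. Hence $m=m'$ a.e.\ on $[0,S]$, and
$A_S+B_{S-}=0$.
\end{proof}

\end{document}
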